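# The Price of an Unknown Causal Graph in Posterior Sampling for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling can learn a factored environment from a partial causal graph. However, existing regret bounds grow with the number of candidate parent sets, which is of order $d^m$ when there are $d$ variables and each may miss $m$ parents. We show that this cost disappears for generic transition tables, including those drawn from the usual uniform Dirichlet prior. Over $K$ episodes, the Bayesian regret of Causal PSRL is at most the usual known-graph bound plus

$$\min\{K,\ \sqrt{dK},\ d^{7/5}K^{1/5}\}$$

per unknown mechanism, up to logarithms and a fixed polynomial in the horizon and the table size. The exponents do not depend on $m$, and no reachability assumption is needed. A matching lower bound shows that this dependence on $d$ and $K$ is exact for every $m\ge2$. For $m=1$, the exact price is $\min\{K,d^{2/3}K^{1/3}\}$. The proof shows, through low-degree polynomials, that a sampled model can keep making large errors only if its table has many nearly equal rows. It also gives guarantees for smoothed and for fixed environments.

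## 1 Introduction

A causal graph can make reinforcement learning exponentially cheaper. Suppose that states and actions consist of $d$ variables with $N$ values each, and that every next-state variable has at most $Z$ parents. When the parents are known, the cost of learning is polynomial in $d$ and in the table size $N^Z$ (Kearns & Koller, 1999; Osband & Van Roy, 2014).

Usually, only some parents are known. In a treatment study, a physician can name a few causes of a biomarker, while others hide among hundreds of recorded features. Mutti et al. (2024) formalized this situation and proposed Causal PSRL (C-PSRL), which samples both the missing edges and the transition tables from a posterior. With $d_Y$ state variables, horizon $H$, and $\eta$ known parents per variable, they state the Bayesian regret bound

$$\tilde O\Big(\big(H^{5/2}N^{1+Z/2}d_Y+\sqrt{H2^{d-\eta}}\big)\sqrt K\Big).$$

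Here $2^{d-\eta}$ bounds the number of candidate parent sets, which is of order $d^{Z-\eta}$ for fixed $Z$. The same count appears in frequentist guarantees (Diuk et al., 2009; Rosenberg & Mansour, 2021). None of these bounds is polynomial in $d$ and $N^Z$, and they suggest that every missing parent costs another power of $d$.

This paper determines what the missing edges actually cost. Searching through parent sets one by one is necessary when a variable reacts to a single joint configuration of its hidden causes and ignores all the others. Such a mechanism has many equal rows in its table. A continuous prior excludes exact ties, but it still produces near-ties, and the agent must explore enough to rule them out. We solve the resulting trade-off. Our contributions are the following:

- A regret bound for C-PSRL that is a fixed polynomial in $d$, $N^Z$ and $H$, and in which the missing edges affect the $\sqrt K$ term only through logarithms (Theorem 4.1);
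- A lower bound for all algorithms that matches its dependence on $d$ and $K$, for every number of missing parents (Theorem 4.2);
- The same guarantee for arbitrary environments after a small random perturbation (Corollary 5.1);
- A bound for fixed environments, in which the exponent of $d$ is logarithmic in the number of nearly tied rows (Theorem 5.2).

To our knowledge, these are the first regret bounds for factored MDPs with unknown parents that are polynomial in $d$ and $N^Z$.

## 2 Problem formulation

We recall factored MDPs (Section 2.1) and partial graph priors (Section 2.2), and then define generic priors (Section 2.3).

**Notation.** We write $[N]=\{1,\dots,N\}$, and $x[z]$ for the restriction of a vector $x$ to the coordinates in $z$. The total variation distance is denoted $\|p-p'\|$. The symbols $C$ and $c_0$ denote positive universal constants. Appendix A lists the other symbols.

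### 2.1 Factored Markov decision processes

In a Factored Markov Decision Process (FMDP), a state is a vector $y\in[N]^{d_Y}$ and a state-action pair is a vector $x\in[N]^d$, with $N\ge2$. The transition model is

$$p(y\mid x)=\prod_{j=1}^{d_Y}\theta_j\big(y[j]\mid x[z_j]\big),\qquad z_j\subseteq[d],\quad |z_j|\le Z,$$

where $Z\ge1$. We call $(z_j,\theta_j)$ the *mechanism* of variable $j$. Its table $\theta_j$ has one *row* $\theta_j(u)=\theta_j(\cdot\mid u)$ for each *configuration* $u\in[N]^{z_j}$.

An episode starts from a known distribution and consists of $H$ observed transitions. The reward is a known function $r:[N]^d\to[0,1]$. We write $V_{\mathcal F}(\pi)$ for the expected return of policy $\pi$ in the FMDP $\mathcal F$.

Unknown Bernoulli reward factors fit this model. It suffices to record each in an extra state variable, let $r$ be their average, and add one step.

### 2.2 Learning with a partial causal graph

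A partial graph $\mathcal G_0$ lists known parents $z_{0,j}$ for each variable. An FMDP is *consistent* with it if, for all $j$,

$$z_{0,j}\subseteq z_j\qquad\text{and}\qquad |z_j\setminus z_{0,j}|\le m .$$

If $\eta$ parents of every variable are known, one can take $m=Z-\eta$.

The true instance $\mathcal F_*$ is drawn from a prior $P_0$ on consistent FMDPs. We let $d_U\in[d_Y]$ be the number of *unknown* mechanisms, namely those that are not almost surely constant. An agent playing $\pi_1,\dots,\pi_K$ has Bayesian regret

$$\mathcal{BR}(K)=\mathbb E\sum_{k=1}^K\Big(\max_\pi V_{\mathcal F_*}(\pi)-V_{\mathcal F_*}(\pi_k)\Big).$$

### 2.3 Generic priors

Two configurations of $z_j$ are *siblings* if they agree on the known parents $z_{0,j}$.

**Definition 1 (Generic prior).** Let $\sigma\in(0,1]$. A prior $P_0$ is *$\sigma$-generic* if, for every $j$, every $z$ with $P_0(z_j=z)>0$, all distinct siblings $u_0,\dots,u_\ell\in[N]^z$, and all $\gamma_1,\dots,\gamma_\ell>0$,

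$$P_0\Big(\|\theta_j(u_i)-\theta_j(u_0)\|\le\gamma_i\ \text{ for all }i\in[\ell]\ \Big|\ z_j=z\Big)\le\prod_{i=1}^{\ell}\frac{\gamma_i}{\sigma}.$$

The definition does not restrict the distribution of the graph or the dependence between mechanisms. It is vacuous for a variable whose parents are all known. Such variables may be deterministic and may make most states hard or impossible to reach.

**Proposition 1.**

1. If, given $z_j$, the rows of each $\theta_j$ are independent $\mathrm{Dir}(1,\dots,1)$ vectors, then $P_0$ is $1/4$-generic.
2. Take any consistent FMDP and $\rho\in(0,1]$. Replace each row $\theta$ by $(1-\rho)\theta+\rho\,\xi$, with an independent $\xi\sim\mathrm{Dir}(1,\dots,1)$. The law of this *$\rho$-perturbation* is $\rho/4$-generic.
3. Mixtures of $\sigma$-generic priors are $\sigma$-generic.

The proof is in Appendix B. The first item covers the prior of Mutti et al. (2024).

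## 3 Causal PSRL

We analyze the algorithm of Mutti et al. (2024), with exact Bayesian updates.

> **Algorithm 1 (C-PSRL).** Input: a prior $P_0$ consistent with $\mathcal G_0$. For $k=1,\dots,K$:
> 1. Draw parent sets from their posterior.
> 2. Draw tables from their posterior given these parents, obtaining an FMDP $\mathcal F_k$.
> 3. Play a deterministic optimal policy $\pi_k$ of $\mathcal F_k$ for one episode.

**What the analysis uses.** Given the history, $\mathcal F_k$ and $\mathcal F_*$ have the same law. This is normally used to transfer confidence bounds to the sample (Osband et al., 2013). It also implies that $\mathcal F_k$ has marginal law $P_0$, so the sampled tables are generic in every episode.

**Computation.** Our results are statistical. We do not bound the running time of sampling or planning.

## 4 Regret analysis of C-PSRL

We define the *price of the graph* as

$$\Psi_m(d,K)=\begin{cases}0,&m=0,\\ \min\{K,\ d^{2/3}K^{1/3}\},&m=1,\\ \min\{K,\ \sqrt{dK},\ d^{7/5}K^{1/5}\},&m\ge2,\end{cases}$$

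and the confidence parameter $\beta=2\log\big(2^N(2Nd)^{2Z}d_YHK^2\big)$.

**Theorem 4.1.** For every $\sigma$-generic prior, C-PSRL satisfies

$$\mathcal{BR}(K)\le C\,d_U\left(H^{3/2}\sqrt{\beta N^ZK}+H^2N^Z+\Big(\frac{H\beta N^Z}{\sigma}\Big)^{11}\Psi_m(d,K)\right).$$

Appendix C contains the proof, which has three steps.

**Step 1.** The regret is controlled by the prediction errors of the sampled tables along the trajectories. Errors within the known-graph confidence width give the first two terms. We call the other errors *surprises*.

**Step 2.** Consider surprises of size about $\epsilon$ at which the true parents take one fixed configuration. The true row is the same on all these inputs. Hence, every configuration of the *sampled* parents that occurs often among them has a sampled row close to that true row.

We show that there are many such configurations. For fixed $N$, polynomials of degree $s$ span only $O(d^s)$ dimensions, however many parent sets there are. Take an integer $w$ and $n\gtrsim d^{w-1}/\epsilon^2$. We deduce that, with about $n$ exceptions, each surprise comes with $\binom ws$ configurations already seen $n/d^s$ times, for every $s<w$. Counting the current configuration, the sampled table then has $2^w$ nearly equal rows.

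**Step 3.** Such clusters of rows are unlikely under a generic prior. Balancing their probability against $n$, for $w\le3$, gives $\Psi_m$.

No algorithm can pay less.

**Theorem 4.2.** Let $d\ge11$, $K\ge1$ and $m\ge1$. There is a problem with $d$ binary variables, $Z=2$, $H\le1+\log_2d$, $d_U=1$ and at most $m$ missing parents, on which every algorithm has

$$\mathcal{BR}(K)\ge c_0\,\Psi_m(d,K).$$

Its unknown table has independent uniform Dirichlet rows, and its prior is $1/4$-generic.

The proof is in Appendix D, which also recalls the $\Omega(\sqrt K)$ bound for a known graph.

### 4.1 Discussion of the Bayesian regret

The first term of Theorem 4.1 matches the known-graph bound $\tilde O(d_YH^{3/2}\sqrt{N^{Z+1}K})$ of Osband & Van Roy (2014). Apart from logarithms in $\beta$, the missing edges enter only through $\Psi_m$, which is of lower order in $K$. The bound remains polynomial in $d$ when $N$ is fixed and $Z=\Theta(\log d)$, although there can then be $d^{\Theta(\log d)}$ candidate parent sets.

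Now fix $N=2$, $Z\ge2$, $\sigma=1/4$ and $d_U=1$, and allow horizons up to $1+\log_2 d$. For $m\ge2$, the two theorems determine the optimal Bayesian regret in the worst case over generic priors, up to logarithms. C-PSRL attains it in all four regimes:

| Episodes | $K\le d$ | $d\le K\le d^3$ | $d^3\le K\le d^{14/3}$ | $K\ge d^{14/3}$ |
|---|---|---|---|---|
| Optimal regret | $K$ | $\sqrt{dK}$ | $d^{7/5}K^{1/5}$ | $\sqrt K$ |

This settles how the rate depends on prior causal knowledge: **only the last two missing parents change the exponents.** The known-graph rate is reached after about $d^{14/3}$ episodes for every $m\ge2$, and after about $d^4$ episodes for $m=1$.

We claim optimality only in $d$ and $K$. The exponent $11$ has not been optimized.

## 5 Guarantees without a known prior

Genericity also helps an agent that does not know the distribution of its environment. The first result is a smoothed analysis in the sense of Spielman & Teng (2004).

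**Corollary 5.1.** Fix $K$, $\rho$, and the known data of the problem. There exists a single randomized algorithm with the following property. For every consistent FMDP, its expected regret on the $\rho$-perturbation of that FMDP obeys the bound of Theorem 4.1, with $\sigma=\rho/4$ and $d_U=d_Y$.

The second result concerns a fixed environment, whose tables may have exact ties.

**Definition 2 (Separation).** Let $q\in[N^Z]$ and $\gamma\in(0,1]$. An FMDP is *$(q,\gamma)$-separated* if, for all $j$ and $u$, at most $q$ siblings $u'$ of $u$, including $u$ itself, satisfy $\|\theta_j(u')-\theta_j(u)\|<\gamma$.

**Theorem 5.2.** There is an explicit optimistic algorithm that, given $K$, $q$ and $\gamma$, has expected regret at most

$$C\,d_YH^2\beta^2N^{4Z}\left(\sqrt{(Nd)^{\lfloor\log_2q\rfloor}K}+\frac{(Nd)^{\lfloor\log_2(q+1)\rfloor}}{\gamma^2}\right)$$

on every consistent $(q,\gamma)$-separated FMDP.

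Both proofs are in Appendix E, where we also show that the exponent $\lfloor\log_2q\rfloor$ is the right one for a single unknown mechanism.

The margin need not be known. For Lebesgue-almost every choice of tables, distinct sibling rows are at some minimum distance $\gamma_*>0$. Run the algorithm with $q=1$ and $\gamma=\min\{1,(d/K)^{1/4}\}$. If $K\ge d/\gamma_*^4$, the theorem applies, and otherwise the regret is at most $Hd/\gamma_*^4$. In both cases it is at most

$$d_Y\,\mathrm{poly}(H,\beta,N^Z)\sqrt{dK}+Hd/\gamma_*^4 .$$

## 6 Related work

**Posterior sampling.** Our regret decomposition is that of Osband et al. (2013) and Osband & Van Roy (2014). Hong et al. (2022) analyze mixture priors and pay the square root of the number of components. Mutti et al. (2024), the closest work, build on that analysis, and the problem and algorithm studied here are theirs. Gleich et al. (2026) obtain polynomial regret for bandits with an unknown interference network. They assume either additive effects, or a known minimum effect of treating one unit in isolation.

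**Factored MDPs.** Strehl et al. (2007), Diuk et al. (2009) and Guo & Brunskill (2017) learn unknown parents with $d^{O(Z)}$ samples. Rosenberg & Mansour (2021) prove a regret bound with a factor $\binom dZ$ and ask whether it is necessary. These results do not assume generic tables, and ours show that the factor is unnecessary when the tables are generic. We borrow from this literature the device of comparing two parent sets on their union. Hallak et al. (2015) avoid enumerating parent sets under structural assumptions, in a batch setting without exploration.

**Generic parameters.** Almost all parameters of a Bayesian network are faithful to its graph (Meek, 1995), although near-violations can have large volume (Uhler et al., 2013). Kalai et al. (2009) and Chandrasekaran & Klivans (2025) learn juntas from independent inputs whose distribution is perturbed. We perturb the tables instead, and our inputs are adaptive.

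**Rank arguments.** Lemma C.4 is a linear-algebra version of the eluder argument of Russo & Van Roy (2013). Lemma C.5 is a standard application of standard monomials (Cox et al., 2015). Low-degree rank bounds are also used for the chain length of constraint satisfaction problems (Lagerkvist & Wahlström, 2020; Brakensiek & Guruswami, 2025). Our new ingredients are Lemma C.6, which controls visit counts at all degrees at once, and its conversion into near-ties of posterior samples.

## 7 Conclusion

For generic tables, posterior sampling does not pay for the number of causal graphs. It pays $\Psi_m(d,K)$, which is optimal and is the same for all $m\ge2$. Natural next steps are to find the best dependence on $N^Z$ and $H$, and to decide whether the search over parent sets can also be avoided computationally.

# Appendix

## A List of symbols

| Symbol | Meaning |
|---|---|
| $d,\ d_Y,\ d_U$ | Numbers of input variables, state variables, and unknown mechanisms |
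| $Z,\ m$ | Bounds on the parents and on the missing parents of a variable |
| $L=N^Z$ | Bound on the number of rows of a table |
| $D=Nd$ | Bound on the dimension of the degree-one polynomials |
| $x_{k,h}$ | State-action pair at step $h$ of episode $k$ |
| $\lambda=4\beta L^2/\sigma^2,\ \ \Lambda=7L^3\lambda$ | Polynomial factors in Appendix C |
| $\binom w{\le s}$ | $\sum_{i=0}^s\binom wi$ |

## B Generic priors

*Proof of Proposition 1.* The first $N-1$ coordinates of a uniform Dirichlet vector have density at most $(N-1)!$. A total variation ball of radius $\gamma$ projects into an $\ell_1$ ball of radius $2\gamma$ in $\mathbb R^{N-1}$, which has volume $(4\gamma)^{N-1}/(N-1)!$. The ball therefore has probability at most $\min\{1,(4\gamma)^{N-1}\}\le4\gamma$. For a $\rho$-perturbed row, the bound becomes $4\gamma/\rho$.

Conditioning on $\theta_j(u_0)$ and using independence proves items 1 and 2. After multiplication by $P_0(z_j=z)$, the inequality in Definition 1 is linear in $P_0$, which proves item 3. ∎

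## C Regret analysis

We prove Theorem 4.1. The combinatorial lemmas in Section C.5 do not depend on the rest of the proof.

### C.1 Confidence sets and regret decomposition

Let $v\subseteq[d]$ and $g\in[N]^v$. Let $n_k(v,g)$ count the transitions before episode $k$ with $x[v]=g$, and let $\hat p_{k,j}(v,g)$ be the empirical law of $y[j]$ on these transitions. An FMDP is *plausible at $k$* if

$$\|\hat p_{k,j}(v,g)-\theta_j(g[z_j])\|\le\tfrac12\sqrt{\beta/n_k(v,g)}$$

for all $j$, all $v\supseteq z_j$ with $|v|\le2Z$, and all $g$ with $n_k(v,g)\ge1$.

**Lemma C.1.** For any fixed $\mathcal F_*$ and any algorithm, with probability at least $1-1/K$, $\mathcal F_*$ is plausible at every $k\le K$.

*Proof.* Fix $j,v,g$ as above, a set $E\subseteq[N]$, and $n\le HK$. At each visit to $x[v]=g$, the event $y[j]\in E$ has conditional probability $\theta_j(E\mid g[z_j])$. By the Azuma–Hoeffding inequality, the probability that $n$ visits occur and that the frequency of $E$ in the first $n$ of them exceeds this value by $\frac12\sqrt{\beta/n}$ is at most $e^{-\beta/2}$.

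There are at most $(1+D)^{2Z}\le(2D)^{2Z}$ pairs $(v,g)$. A union bound gives failure probability at most $d_Y(2D)^{2Z}2^NHKe^{-\beta/2}=1/K$. ∎

Call episode $k$ *good* if $\mathcal F_*$ and $\mathcal F_k$ are both plausible at $k$. They have the same law given the history, so an episode fails to be good with probability at most $2/K$.

Let $e^j_{k,h}$ be the total variation distance between the laws of $y[j]$ at input $x_{k,h}$ under $\mathcal F_k$ and under $\mathcal F_*$. Since $\mathcal F_k$ has law $P_0$,

$$\mathcal{BR}(K)=\sum_k\mathbb E\big[V_{\mathcal F_k}(\pi_k)-V_{\mathcal F_*}(\pi_k)\big].$$

By telescoping, the difference in brackets equals the expectation, along a trajectory of $\pi_k$ in $\mathcal F_*$, of $\sum_h\langle(p_k-p_*)(\cdot\mid x_{k,h}),V_{k,h+1}\rangle$. Here $V_{k,h+1}\in[0,H]$ is the value-to-go of $\pi_k$ in $\mathcal F_k$. Total variation is subadditive over product distributions, and goodness is determined before the trajectory is drawn. Hence

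$$\mathcal{BR}(K)\le2H+H\sum_{j}\mathbb E\sum_{k\text{ good}}\sum_{h=1}^He^j_{k,h}.\tag{1}$$

Only the $d_U$ unknown mechanisms contribute to the sum.

From now on, fix $j$ and drop it from the notation. The known parents are $z_0$, the true mechanism is $(z_*,\theta_*)$, and the sampled mechanism is $(z_k,\theta_k)$. Let $n_k(c)$ count the transitions before episode $k$ with $x[z_*]=c$. Let $n_k(c;u)$ count those that also have $x[z_k]=u$.

In a good episode, plausibility with $v=z_*\cup z_k$ and the triangle inequality give

$$n_k(c;u)\,\|\theta_k(u)-\theta_*(c)\|^2\le\beta\qquad\text{for all }c,u.\tag{2}$$

For fixed $c$, the configurations $u$ with $n_k(c;u)>0$ all agree with $c$ on $z_0$, so they are siblings.

### C.2 Ordinary steps

A step of a good episode is *ordinary* if $e_{k,h}^2\,n_k(x_{k,h}[z_*])\le2\beta$. Otherwise it is a *surprise*. If $m=0$, then $z_k=z_*$ and (2) excludes surprises.

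Fix $c$. At most $2H$ visits to $c$ occur in episodes with $n_k(c)<H$. If the $i$-th visit occurs in any other episode, then $i\le n_k(c)+H\le2n_k(c)$. If that visit is ordinary, its error is thus at most $2\sqrt{\beta/i}$. Summing over $i$, and applying Cauchy–Schwarz over the at most $L$ values of $c$, we get

$$\sum_{\text{ordinary }(k,h)}e_{k,h}\le2HL+4\sqrt{\beta LHK}.\tag{3}$$

### C.3 Surprises force near-ties

A surprise has error larger than $(HK)^{-1/2}$. Its error therefore lies in $(\epsilon/2,\epsilon]$ for one of at most $1+\frac12\log_2(HK)\le\beta$ values $\epsilon\in\{1,\frac12,\frac14,\dots\}$.

Fix $h$ and $\epsilon$. Let $B$ be the set of good episodes whose step $h$ is a surprise with error in $(\epsilon/2,\epsilon]$. Write $c_k=x_{k,h}[z_*]$ and $u_k=x_{k,h}[z_k]$. By (2), every $k\in B$ satisfies

$$n_k(c_k;u_k)\le\beta/e_{k,h}^2<4\beta/\epsilon^2.\tag{4}$$

**Lemma C.2.** For every $k\in B$, the table $\theta_k$ has two distinct siblings whose rows are within distance $2\sqrt L\,\epsilon$.

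*Proof.* We have $n_k(c_k)>2\beta/e_{k,h}^2$. By (4), the configurations other than $u_k$ account for more than $\beta/\epsilon^2$ of these visits. So some $u\ne u_k$ has $n_k(c_k;u)\ge\beta/(L\epsilon^2)$. By (2), $\theta_k(u)$ is within $\sqrt L\,\epsilon$ of $\theta_*(c_k)$, which is within $\epsilon$ of $\theta_k(u_k)$. ∎

A *$(w,n,\epsilon)$-cluster* in a table $\theta$ is a family of $2^w$ distinct siblings $(u_I)_{I\subseteq[w]}$ such that

$$\|\theta(u_I)-\theta(u_\emptyset)\|\le\begin{cases}2\sqrt{\beta D^{|I|}/n},&I\ne[w],\\ 2\epsilon,&I=[w].\end{cases}$$

**Lemma C.3.** Let $w\ge1$ and $n\ge4\beta D^{w-1}/\epsilon^2$. For all but at most $2wL^3n$ episodes $k\in B$, the table $\theta_k$ has a $(w,n,\epsilon)$-cluster and $|z_k\setminus z_0|\ge w$. This holds deterministically, for any sequence of consistent models $\mathcal F_k$.

*Proof.* For each $c$, apply Lemma C.6 to the sequence of pairs $(x_{k,h},z_k)$ with $k\in B$ and $c_k=c$. The counts in that lemma are at most $n_k(c;u)$, so its hypothesis follows from (4). Over all $c$, there are at most $2wL^3n$ exceptions.

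Take any other $k$, and let $c=c_k$. The coordinates in $z_0$ are constant along its sequence, so $|z_k\setminus z_0|\ge w$.

For each $s<w$, at least $\binom w{\le s}$ configurations have count at least $n/D^s$. Choosing them in order of increasing $|I|$, we obtain distinct configurations $u_I$, for $I\ne[w]$, with count at least $n/D^{|I|}$. By (2), $\theta_k(u_I)$ is within $\sqrt{\beta D^{|I|}/n}$ of $\theta_*(c)$.

Set $u_{[w]}=u_k$. By (4), it differs from the configurations already chosen, and its row is within $\epsilon$ of $\theta_*(c)$. Since $\sqrt{\beta/n}\le\epsilon$, the triangle inequality shows that this family is a cluster. ∎

### C.4 The final rate

Each $\mathcal F_k$ has law $P_0$. Lemma C.2, Definition 1 and a union bound over pairs of rows give

$$\mathbb E|B|\le2L^{5/2}K\epsilon/\sigma\le\Lambda K\epsilon.\tag{5}$$

For $w\ge2$, we have $\sum_{s=1}^{w-1}\binom ws=2^w-2$ and $\sum_{s=1}^{w-1}s\binom ws=\frac w2(2^w-2)$. By Definition 1 and a union bound, the probability that $\theta_k$ has a $(w,n,\epsilon)$-cluster is at most

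$$L^{2^w}\,\frac{2\epsilon}{\sigma}\prod_{s=1}^{w-1}\Big(\frac{4\beta D^s}{\sigma^2n}\Big)^{\binom ws/2}\le\lambda\epsilon\Big(\frac{\lambda D^{w/2}}{n}\Big)^{2^{w-1}-1}.$$

For every $n\ge4\beta D^{w-1}/\epsilon^2$, Lemma C.3 then yields

$$\mathbb E|B|\le2wL^3n+K\lambda\epsilon\Big(\frac{\lambda D^{w/2}}{n}\Big)^{2^{w-1}-1},\tag{6}$$

and the second term can be dropped if $w>m$.

We apply (6) twice:

- with $w=2$ and $n=\lambda\big(D/\epsilon^2+(K\epsilon D)^{1/2}\big)$;
- with $w=3$ and $n=\lambda\big(D^2/\epsilon^2+(K\epsilon D^{9/2})^{1/4}\big)$.

In both cases the second term is at most $n$, so $\mathbb E|B|\le7L^3n$. Define $\Phi=\epsilon\,\mathbb E|B|/\Lambda$. Together with (5), we obtain

$$\Phi\le\min\Big\{K\epsilon^2,\ \ \frac D\epsilon+\epsilon^{3/2}\sqrt{DK},\ \ \frac{D^2}\epsilon+D^{9/8}K^{1/4}\Big\}.$$

A minimum is at most any weighted geometric mean of its arguments, so

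$$\min\{K\epsilon^2,\,D/\epsilon\}\le D^{2/3}K^{1/3},\qquad \min\{\epsilon^{3/2}\sqrt{DK},\,D^2/\epsilon\}\le G:=D^{7/5}K^{1/5}.$$

It follows that, for all $h$ and $\epsilon$,

$$\Phi\le D^{2/3}K^{1/3}+\min\big\{\sqrt{DK},\ \ G+D^{9/8}K^{1/4}\big\}.\tag{7}$$

If $m=1$, then (6) with $w=2$ and $n=4\beta D/\epsilon^2$ gives $\Phi\le D/\epsilon$. With (5), this shows that $\Phi\le D^{2/3}K^{1/3}$ in that case.

Let $\kappa=\sqrt H\beta\Lambda\ge1$, and let $\bar\Phi$ be the largest value of $\Phi$ over $h$ and $\epsilon$. Summing over the $H$ steps and the at most $\beta$ scales, the surprises of mechanism $j$ contribute at most $H^{3/2}\kappa\bar\Phi$ to (1). Since $N\le L$,

$$H^{3/2}\kappa^{9/5}N^{7/5}\le C(H\beta L/\sigma)^{11}.$$

We now check each entry of the minimum that defines $\Psi_m$.

- The entry $K$ follows from $\mathcal{BR}(K)\le HK$.
- For $m=1$, we have $\bar\Phi\le Nd^{2/3}K^{1/3}$.
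- For $K\ge d$, (7) gives $\bar\Phi\le2N\sqrt{dK}$. For $K<d$, we have $K\le\sqrt{dK}$.
- For the last entry, note that
$$\kappa D^{2/3}K^{1/3}\le(\kappa^{9/5}G)^{5/9}(\sqrt K)^{4/9},\qquad \kappa D^{9/8}K^{1/4}\le(\kappa^{6/5}G)^{5/6}(\sqrt K)^{1/6}.$$
By (7) and the weighted AM–GM inequality, $\kappa\bar\Phi\le2\sqrt K+3\kappa^{9/5}N^{7/5}d^{7/5}K^{1/5}$. The term $2\sqrt K$ is absorbed by the first term of the theorem.

Inserting these bounds and (3) into (1) proves Theorem 4.1. ∎

### C.5 Auxiliary lemmas

A *polynomial* is a real polynomial in the indicators $\xi_{i,a}=\mathbf 1\{x[i]=a\}$, for $i\in[d]$ and $a\in[N-1]$. The polynomials of degree at most $s$ form a space $\mathcal P_s$ of dimension at most $(1+d(N-1))^s\le D^s$.

For $z\subseteq[d]$ and $U\subseteq[N]^z$, consider the polynomials in $\mathcal P_s$ that involve only the coordinates in $z$. Let $\mathrm{rk}_s(U)$ be the dimension of the space of their restrictions to $U$.

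**Lemma C.4.** Let $(x_t)_{t\in T}$ be a finite sequence in $[N]^d$, and let $\tau\ge1$ be an integer. Call $t$ *$(s,\tau)$-exposed in $T$* if some $f\in\mathcal P_s$ has $f(x_t)\ne0$ and has $f(x_{t'})\ne0$ for fewer than $\tau$ earlier indices $t'\in T$. Then at most $\tau D^s$ indices are $(s,\tau)$-exposed.

*Proof.* Place the exposed indices, in order, into $\tau$ buckets. When $t$ arrives with witness $f$, there is a bucket on which $f$ vanishes. Put $t$ there. Evaluation at $x_t$, as a linear functional on $\mathcal P_s$, is then outside the span of the evaluations already in that bucket. So each bucket holds at most $\dim\mathcal P_s\le D^s$ indices. ∎

**Lemma C.5.** Let $U\subseteq[N]^z$ and $w\ge1$ satisfy $\mathrm{rk}_{w-1}(U)<|U|$. Then at least $w$ coordinates are nonconstant on $U$, and $\mathrm{rk}_s(U)\ge\binom w{\le s}$ for every $s\le w$.

*Proof.* Order the monomials by degree, and then lexicographically. Call a monomial *standard* if its restriction to $U$ is not a linear combination of the restrictions of smaller monomials.

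The standard monomials are linearly independent on $U$. By induction along the order, those of degree at most $s$ span the restrictions of all polynomials of degree at most $s$. Their number is therefore $\mathrm{rk}_s(U)$.

Multiplication by a monomial preserves the order. So every multiple of a nonstandard monomial is nonstandard, and every divisor of a standard monomial is standard.

Every function on $U$ is a polynomial, so there are $|U|$ standard monomials in total. By hypothesis, one of them has degree at least $w$. It has no divisor $\xi_{i,a}\xi_{i,a'}$, because this product equals $0$ or $\xi_{i,a}$. It involves no coordinate $i$ that is constant on $U$, because $\xi_{i,a}$ is then a multiple of $1$ on $U$.

This monomial is thus a product of indicators of at least $w$ distinct nonconstant coordinates. It has at least $\binom w{\le s}$ divisors of degree at most $s$, and all of them are standard. ∎

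**Lemma C.6 (Visit profiles).** Let $(x_t,z_t)_{t\in T}$ be any finite sequence with $x_t\in[N]^d$, $z_t\subseteq[d]$ and $|z_t|\le Z$. Define the counts

$$\nu_t(u)=|\{t'\in T:\ t'<t,\ x_{t'}[z_t]=u\}|.$$

Let $w\ge1$ and $n\ge D^{w-1}$, and assume that $\nu_t(x_t[z_t])<n/D^{w-1}$ for every $t$. Then, for all but at most $2wL^2n$ indices $t$:

1. for every $0\le s<w$, at least $\binom w{\le s}$ configurations $u$ have $\nu_t(u)\ge n/D^s$;
2. at least $w$ coordinates in $z_t$ are nonconstant along the sequence.

*Proof.* Let $\tau_s=\lceil Ln/D^s\rceil\le2Ln/D^s$ for $0\le s<w$. Set $T_0=T$. Obtain $T_{i+1}$ from $T_i$ by deleting every index that is $(s,\tau_s)$-exposed in $T_i$ for some $s<w$. By Lemma C.4, one round deletes at most $2wLn$ indices. Hence $|T\setminus T_L|\le2wL^2n$.

Fix $t\in T_L$ and let

$$U_i=\{x_{t'}[z_t]:\ t'\in T_i,\ t'\le t\},\qquad i=0,\dots,L.$$

These are $L+1$ nested sets of size at most $L$, and all contain $x_t[z_t]$. So $U_i=U_{i+1}$ for some $i<L$. Call this set $U$, and for $s<w$ let

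$$W_s=\{u\in U:\ \nu_t(u)\ge n/D^s\}.$$

We claim that $|W_s|\ge\mathrm{rk}_s(U)$. Let $f\in\mathcal P_s$ involve only the coordinates in $z_t$, and suppose that it does not vanish identically on $U$.

Since $U=U_{i+1}$, some $t'\in T_{i+1}$ with $t'\le t$ has $f(x_{t'})\ne0$. This index was not deleted from $T_i$, so $f$ is nonzero at $\tau_s$ or more indices of $T_i$ that precede $t'$. The configurations of those indices lie in $U_i=U$, and one of them occurs at least $\tau_s/L\ge n/D^s$ times. Thus $f$ is nonzero somewhere on $W_s$. Restriction from $U$ to $W_s$ is therefore injective on these polynomials, which proves the claim.

By assumption, $x_t[z_t]\in U\setminus W_{w-1}$. Hence $\mathrm{rk}_{w-1}(U)\le|W_{w-1}|<|U|$. Lemma C.5 and the claim now give both conclusions. ∎

## D Lower bounds

We use the Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2). For any distributions $P,Q$ and any event $\mathcal E$, it states that

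$$P(\mathcal E^c)+Q(\mathcal E)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.$$

For Bernoulli means $\alpha,\alpha'\in[\frac14,\frac34]$, the $\chi^2$ bound gives $\mathrm{KL}(\alpha\|\alpha')\le\frac{16}3(\alpha-\alpha')^2$. We identify a Bernoulli row with its mean.

### D.1 The environment

Fix $w\ge1$, $b=2^\ell$ and $\epsilon\in(0,1]$, and let $\delta=\epsilon/12$. All variables are bits. The state consists of a start bit $S$, an outcome bit $Y$, and the nodes of $w$ complete binary trees with $b$ leaves each. The action is $(a_0,\dots,a_w)$. This makes $2wb+3$ variables.

Initially $S=1$ and all other state bits are $0$. The following mechanisms are known, and their parents are listed in $\mathcal G_0$:

- the next value of $S$ is $0$;
- the next value of each root is $Sa_0$;
- the next values of the two children of a node $v$ in tree $i$ are $v(1-a_i)$ and $va_i$.

The horizon is $H=\ell+3$, and the reward is $r=\frac12\big(Y+\delta S(1-a_0)\big)$.

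At step 1, the agent either *skips*, by playing $a_0=0$, or starts a *test*. A test activates one chosen leaf of each tree at step $\ell+2$. All leaves are $0$ at every other step.

No parent of $Y$ is known. With probability $1/2$ (the *null*), $Y$ has no parents and has mean $\alpha$. Otherwise (the *alternative*), its parents are one uniformly random leaf from each tree, and its table $\theta:\{0,1\}^w\to[0,1]$ has $\theta(\mathbf 0)=\alpha$. The value $\alpha$ and the other rows are independent and uniform on $[0,1]$. By Proposition 1, and since the known mechanisms have no distinct siblings, the prior is $1/4$-generic.

### D.2 A testing bound

Reveal $\alpha$ to the agent, which can only help. The agent can then simulate every observation except the outcome of a test. Up to a common baseline, a skip earns $\delta/2$. A test earns $0$ under the null. Under the alternative it earns $(\theta(u)-\alpha)/2$, where $u$ records which of the chosen leaves are parents.

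Choose $\gamma\in[0,1]$ and $n>0$ such that

$$n\le K,\qquad n\epsilon^2\le b^w,\qquad wn\gamma^2\le2b.\tag{8}$$

Condition on a value $\alpha\in[\frac14,\frac12]$. Call a table *hard* if $\theta(\mathbf 1)-\alpha\in[2\delta,3\delta]$ and $\theta(u)-\alpha\in[0,\gamma/4]$ for all $u\ne\mathbf 0,\mathbf 1$. Let $p_{\rm hard}$ be the probability of a hard table under the alternative. It does not depend on $\alpha$.

Let $\mathcal E$ be the event that the agent makes at most $n/2$ tests. Under the null, each test loses $\delta/2$, so the regret on $\mathcal E^c$ is at least $n\delta/4$. Under a hard table, each skip loses at least $\delta/2$, so the regret on $\mathcal E$ is at least $K\delta/4$.

The event $\mathcal E$ is determined by the agent's random seed and the outcomes of its first $\lfloor n/2\rfloor$ tests. Fix a hard table, and compare the laws of these data under the null and under the alternative with given parents.

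A test contributes at most $\epsilon^2/3$ to the divergence if all its leaves are parents. It contributes at most $\gamma^2/3$ if only some are, and $0$ if none is. For any given test, the first two cases occur for fractions $b^{-w}$ and at most $w/b$ of the parent choices. By the chain rule and (8), the divergence averaged over the parent choices is at most

$$\frac n6\Big(\frac{\epsilon^2}{b^w}+\frac{w\gamma^2}{b}\Big)\le\frac12.$$

The Bretagnolle–Huber and Jensen inequalities give $P_{\rm null}(\mathcal E^c)+P_{\rm alt}(\mathcal E)\ge\frac14$ for every hard table, where $P_{\rm alt}$ averages over the parents. Given $\alpha$, the regret is thus at least

$$\frac\delta8\Big(nP_{\rm null}(\mathcal E^c)+Kp_{\rm hard}\big(\tfrac14-P_{\rm null}(\mathcal E^c)\big)_+\Big)\ge\frac\delta{32}\min\{n,Kp_{\rm hard}\}.$$

Since $\alpha\in[\frac14,\frac12]$ with probability $1/4$,

$$\mathcal{BR}(K)\ge\frac{\epsilon}{1536}\min\{n,\ Kp_{\rm hard}\}.\tag{9}$$

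### D.3 Proof of Theorem 4.2

Let $w=\min\{m,2\}$. Let $b$ be the largest power of two with $4b+3\le d$, and pad the state with constant bits. Then $b\ge d/11$ and $H\le1+\log_2d$.

We have $p_{\rm hard}=\epsilon/12$ for $w=1$ and $p_{\rm hard}=\epsilon\gamma^2/192$ for $w=2$. Choose the parameters as follows.

| $w$ | Range | $\epsilon$ | $n$ | $\gamma^2$ | $n\epsilon$ |
|---|---|---|---|---|---|
| 1 | $K\le b$ | $1$ | $K$ | $0$ | $K$ |
| 1 | $K>b$ | $(b/K)^{1/3}$ | $b/\epsilon^2$ | $0$ | $b^{2/3}K^{1/3}$ |
| 2 | $K\le b$ | $1$ | $K$ | $1$ | $K$ |
| 2 | $b<K\le b^3$ | $1$ | $\sqrt{bK}$ | $b/n$ | $\sqrt{bK}$ |
| 2 | $K>b^3$ | $(b^3/K)^{1/5}$ | $b^2/\epsilon^2$ | $b/n$ | $b^{7/5}K^{1/5}$ |

Every line satisfies (8). Moreover, $n=K\epsilon$ when $w=1$ and $n=K\epsilon\gamma^2$ when $w=2$, so $Kp_{\rm hard}\ge n/192$. The last column equals $\Psi_m(b,K)$, which is at least $11^{-7/5}\Psi_m(d,K)$. The theorem follows from (9). ∎

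**The known-graph term.** Let $H=2$, and let the reward be a state bit whose known parent is one action bit. Its rows are $(\frac12+\Delta,\frac12)$ or $(\frac12,\frac12+\Delta)$ with equal probability, where $\Delta=1/(4\sqrt K)$. This prior is vacuously generic.

The $2K$ observations carry divergence at most $2/3$. By Bretagnolle–Huber, the first action of each episode is wrong with probability at least $\frac14e^{-2/3}$. The regret is therefore $\Omega(\sqrt K)$.

## E Guarantees without a known prior

*Proof of Corollary 5.1.* There are finitely many deterministic rules that map histories of fewer than $K$ episodes to deterministic policies. Associate with each $\rho/4$-generic prior the vector of Bayesian regrets of these rules. By Proposition 1, these vectors form a bounded convex set.

C-PSRL is a mixture of deterministic rules. So, by Theorem 4.1, every vector in the set has a coordinate that is at most the stated bound, and the same holds in its closure. The minimax theorem gives one distribution over rules that meets the bound for all these priors simultaneously. By Proposition 1, they include every $\rho$-perturbation. ∎

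*Proof of Theorem 5.2.* In episode $k$, consider the consistent, $(q,\gamma)$-separated FMDPs that are plausible at $k$. This set is compact. The algorithm selects a member $\mathcal F_k$ with the largest optimal value and plays its optimal policy. If the set is empty, it plays arbitrarily.

Whenever $\mathcal F_*$ is plausible, the episode is good and $\max_\pi V_{\mathcal F_*}(\pi)\le V_{\mathcal F_k}(\pi_k)$. By Lemma C.1, inequality (1) therefore holds for the expected regret. The bound (3) and Lemma C.3 are deterministic, so they apply as well. It remains to bound $\epsilon|B|$.

Suppose first that $2\epsilon<\gamma$. Take $w=\lfloor\log_2q\rfloor+1$ and $n=4\beta D^{w-1}/\epsilon^2$. A cluster would contain $2^w>q$ rows within $2\epsilon<\gamma$ of one of them, contradicting separation. So $|B|\le2wL^3n$ by Lemma C.3. Since also $|B|\le K$,

$$\epsilon|B|\le\sqrt{8wL^3\beta D^{w-1}K}.$$

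Suppose next that $2\epsilon\ge\gamma$. Take $w=\lfloor\log_2(q+1)\rfloor+1$ and $n=16\beta D^{w-1}/\gamma^2\ge4\beta D^{w-1}/\epsilon^2$. In a cluster, the $2^w-1>q$ rows with $I\ne[w]$ would lie within $\gamma/2$ of one of them, which is again impossible. So

$$\epsilon|B|\le32wL^3\beta D^{w-1}/\gamma^2.$$

In both cases $w\le2L$. Summing over $j$, $h$ and the at most $\beta$ scales in (1) proves the theorem. ∎

**Sharpness of the exponent.** Let $q\ge2$. Use the environment of Section D.1 with $w=\lfloor\log_2q\rfloor$, but fix $\alpha=\frac12$, $\theta(\mathbf 1)=\alpha+2\delta$, and all other rows equal to $\alpha$. The table of $Y$ has at most $2^w\le q$ rows, so every instance is $(q,1)$-separated.

The argument of Section D.2 applies with $\gamma=0$, $p_{\rm hard}=1$, $n=K$ and $\epsilon=\min\{1,\sqrt{b^w/K}\}$. For fixed $q$, some instance therefore forces regret $\Omega\big(\min\{K,\sqrt{d^{\lfloor\log_2q\rfloor}K}\}\big)$. This matches the leading contribution of one unknown mechanism in the proof of Theorem 5.2.
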